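\documentclass[11pt,notitlepage]{article}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{Optimal Liquidation of a Portfolio by Simulation:\\ the Cost of Stopping at Zero Inventory}
\author{Claude}
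\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}. We study sell-only liquidation of $m$ stocks with linear, uniformly positive definite cross-impact. Prices are bounded, have bounded mean quadratic variation, and depend on a signal of arbitrary dimension that is available only through a simulator. We compare the problem in which each stock stops trading when its inventory reaches zero with the fixed horizon approximation, which drops this rule and leads to a coupled forward-backward stochastic differential equation (FBSDE). We prove that the two problems lie in different complexity classes. On every fixed time horizon and for every $\delta>0$, the value of the approximation can be computed within $\epsilon$ from $O((m/\epsilon)^{2+\delta})$ simulator calls, and the exponent $2$ is optimal. For the original problem no bound polynomial in $m/\epsilon$ exists, however weak the cross-impact: for large $m$, accuracy $m^{-6}$ requires $m^{\log m/(4\log\log m)}$ calls in the worst case. The original problem can nevertheless be solved, for both value and strategy, with a number of calls that is quasi-polynomial in $m/\epsilon$.

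\section{Introduction}
A broker who unwinds a portfolio is usually bound by two rules: never buy, and never sell more than the client holds. Without these rules the model of Almgren and Chriss~\cite{AC} is linear-quadratic, and it stays tractable when the prices of many cointegrated assets serve as signals, see Cartea et al.~\cite{CGJ}. With the rules, the strategy has to be computed numerically. Every stock and every signal adds a state variable, so grids soon give way to simulation.

Cesari and Zheng~\cite{CZ} consider an agent who sells one stock, observes a cointegrated one, and stops when the inventory is exhausted. They also propose the version with $m$ stocks and $n$ reference assets. Their closed form solution of the Hamilton-Jacobi-Bellman equation is in general not the value function, because it is discontinuous at zero inventory. They therefore replace the control-dependent terminal time by a fixed one and solve the resulting coupled FBSDE with the neural network method of E et al.~\cite{EHJ}. In \cite{CZ2} they show that a control-dependent terminal time changes the maximum principle. Two questions remain. Can either problem be solved with a guarantee that does not deteriorate with the dimension of the signal? And is the original problem really harder than its approximation?

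Several lines of work bear on these questions. Abi Jaber et al.~\cite{ADP} treat trading constraints with a stochastic Uzawa algorithm and regression. Bender and Zhang~\cite{BZ} and Negyesi et al.~\cite{NHO} prove convergence of schemes for coupled FBSDEs. The cost of these methods depends on how well a regression basis or a network performs. Multilevel Picard methods have proved costs in high dimension for BSDEs \cite{HJKN} and decoupled FBSDEs \cite{HN}, and have been applied to drift control \cite{Zhong}. For general multistage convex programs the classical sample bounds are exponential in the number $H$ of dates, see Lan and Zhou~\cite{LZ}. Chen and Goldberg~\cite{CG} solve optimal stopping, for an arbitrary signal, with a number of calls polynomial in $H$ but exponential in a power of $1/\epsilon$. Cetin et al.~\cite{CCG} obtain bounds of this exponential kind for stochastic packing, and Zhang and Jaillet~\cite{ZJ} develop a related recursive gradient method for convex programs.

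We answer both questions for the model with $m$ stocks, under Assumption~\ref{ass}, with cost measured by the number of simulator calls. The coupled FBSDE can be solved at essentially the Monte Carlo rate, with no restriction on the horizon and no ellipticity or smoothness of the signal. The problem with stopping admits no algorithm polynomial in $m/\epsilon$, even when the impact matrix is a constant arbitrarily close to the identity. It does admit a quasi-polynomial one. For a large portfolio, fixing the terminal time thus removes the only obstruction to polynomial complexity. The lower bound concerns prices given as a black box and a growing number of stocks. It makes no claim about a fixed number of stocks or about the explicit lognormal model of \cite{CZ}, to which the two upper bounds do apply.

The proofs draw on known ideas. For the FBSDE we combine multilevel Picard iteration \cite{HJKN} with the recursion over short intervals of Chassagneux et al.~\cite{CCD}. For the upper bound with stopping we improve a strategy inside a narrow corridor, as in Heidari et al.~\cite{HCKM}, and iterate a rough solver of the residual problem, as in Adil et al.~\cite{AKPS}. Linearization of a smoothed Bellman operator appears in Grill et al.~\cite{Grill}, and policy iteration with a moving penalty in Wang and Zhou~\cite{WZ}. The lower bound uses nonnegative combinations of subcubes, as in G\"o\"os et al.~\cite{GLMWZ}, and the light edges of Sleator and Tarjan~\cite{ST}.

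Section~\ref{sec:model} sets up the two problems and states the main result, Theorem~\ref{main}. Section~\ref{sec:upper} gives the algorithm for the problem with stopping, and Section~\ref{sec:fbsde} the algorithm for the FBSDE. Section~\ref{sec:lower} constructs the markets that separate the two. Section~\ref{sec:concl} lists what is left open. The proofs are in Appendix~\ref{sec:proofs}.

\section{Model}\label{sec:model}
Fix $T>0$ and $\kappa>1$. The signal $(X_t)_{t\in[0,T]}$ is a c\`adl\`ag Markov process in a Polish space, with a given initial state and natural filtration $(\F_t)$. It may contain any number of reference assets, or the whole past of another process. The prices of the $m$ stocks are $S_t=S(t,X_t)\in\R^m$, and $R_t=R(t,X_t)\in\R^m$ is a running penalty per share. The functions $S$ and $R$ are Borel.

Let $\mathcal A$ be the set of progressively measurable, square integrable selling rates $c$ with values in $[0,\infty)^m$. The inventory is $Q_t=q-\int_0^tc_r\,dr$ and the objective is
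\begin{equation}\label{J}
J(c)=\E\bigg[\int_0^T\Big(\ip{c_t}{S_t-\eta c_t}-\ip{Q_t}{\phi Q_t+R_t}\Big)dt+\ip{Q_T}{S_T-\chi Q_T}\bigg].
\end{equation}
We compare the two values
\begin{equation}\label{values}
v=\sup\{J(c):c\in\mathcal A,\ Q_T\in[0,\infty)^m\},\qquad v^{\fix}=\sup\{J(c):c\in\mathcal A\}.
\end{equation}
In the first problem a stock is no longer traded once its inventory is zero. For $m=1$ and $R=\phi_2S+\phi_3A$, with $A$ the reference asset, $v$ is the value studied in \cite[Section 2]{CZ} and $v^{\fix}$ is the approximation in \cite[Section 4]{CZ}.

\begin{assumption}\label{ass}
The matrices $\eta,\phi,\chi$ are constant and symmetric, with $\kappa^{-1}I\le\eta\le\kappa I$ and $0\le\phi,\chi\le\kappa I$. The initial inventory $q$ lies in $[0,1]^m$. Every coordinate $V$ of $S$ or $R$ satisfies $|V|\le1$ and
$\sum_l\E|V_{t_l}-V_{t_{l-1}}|^2\le\kappa$ for every partition $(t_l)$ of $[0,T]$.
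\end{assumption}

An algorithm knows $T,\kappa,q,\eta,\phi,\chi$ and $X_0$. It may be adaptive and randomized, and it learns about the market through \emph{calls} of two kinds:
\begin{itemize}
\item given $s<t$ and $x$, obtain an independent sample of $X_t$ conditional on $X_s=x$;
\item given $(t,x)$, obtain $S(t,x)$ and $R(t,x)$.
\end{itemize}
Let $N(m,\epsilon)$ be the least number such that some algorithm, on every market with $m$ stocks satisfying Assumption~\ref{ass}, makes at most that many calls and returns $v$ within $\epsilon$ with probability at least $2/3$. Define $N^{\fix}(m,\epsilon)$ in the same way for $v^{\fix}$. Constants denoted by $C$ depend only on $T$ and $\kappa$, unless indicated otherwise.

\begin{theorem}\label{main}
Let $m\ge1$ and $0<\epsilon\le1$.
\begin{enumerate}
\item[(i)] For every $\delta>0$, $\ N^{\fix}(m,\epsilon)\le C_\delta\,(m/\epsilon)^{2+\delta}$.
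\item[(ii)] $N(m,\epsilon)\le\exp\big(C\log^6(3m/\epsilon)\big)$.
\item[(iii)] For all $m\ge m_0(T,\kappa)$, $\ N(m,m^{-6})\ge m^{\log m/(4\log\log m)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent $2$ in (i) cannot be lowered. Take $\eta=I$, $\phi=\chi=0$, $R=0$ and $q=\one=(1,\dots,1)$. Let $S_t=0$ for $t<T$, and let every coordinate of $S_T$ be the indicator of $\{X_T\in B\}$, with $X_T$ uniform on a large finite set. Then $v^{\fix}=m\Pro(X_T\in B)$. Estimating this probability within a small $\epsilon/m$ takes order $(m/\epsilon)^2$ evaluations of the indicator \cite{CEG}.
\end{remark}

\begin{remark}
Parts (i) and (ii) extend to unbounded prices if $\sup_t(|S^i_t|+|R^i_t|)$ has moments of all orders, bounded uniformly in $i$ and $m$. The constants then also depend on these bounds. Indeed, optimal rates satisfy $\E\int_0^T|c_t|^2dt\le Cm$, so truncating $S$ and $R$ at $\pm B$ changes both values by at most $C_rmB^{-r}$ for every $r$. Dividing $S,R,q$ by $B$ divides the values by $B^2$ and restores Assumption~\ref{ass}. It suffices to take for $B$ a constant times a small power of $m/\epsilon$. This covers the geometric Brownian and Ornstein-Uhlenbeck model of \cite{CZ}, with any number of reference assets, as long as the moment and quadratic variation bounds stay fixed.
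\end{remark}

\section{Quasi-polynomial solution of the problem with stopping}\label{sec:upper}
We work on dates $n=1,\dots,H$, with $H\ge2$, and write $\Delta x_n=x_n-x_{n-1}$. A \emph{simulator} is a Markov chain $(Z_n)_{0\le n\le H}$ whose state records its own past, together with a routine that draws $Z_n$ given $Z_{n-1}$. Its \emph{cost} is the largest number of calls used in one draw. We write $\E_n=\E[\,\cdot\,|Z_n]$.

An \emph{extension} of $Z$ is a simulator $Z'_n=(Z_n,Z'_{n-1},\zeta_n)$. Here $Z_n$ is drawn by the old routine, and $\zeta_n$ is then computed from $(Z_n,Z'_{n-1})$ with fresh random draws, which may include further runs of the old routine. The future of $Z$ has the same law given $Z'_n$ as given $Z_n$. An extension therefore leaves conditional expectations of functionals of $Z$ unchanged, and it can be run on-line along an observed path of $Z$.

The first step evaluates a recursion with $H$ nested conditional expectations by a simulation whose depth is only polylogarithmic.

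\begin{proposition}\label{scalar}
Let $f_n:\R\to[-1,1]$ be nondecreasing $1$-Lipschitz functions determined by $Z_n$. Set
\[
D_{H+1}=0,\qquad \bar D_n=\E_nD_{n+1},\qquad D_n=f_n(\bar D_n).
\]
For $\delta\in(0,1)$ there is an extension, whose cost is at most $\exp(C\log^3(H/\delta))$ times that of $Z$, with an adapted process $z$ such that $\E|z_n-\bar D_n|\le\delta$ for all $n$.
\end{proposition}

The second step shows that one such recursion captures a polylogarithmic fraction of the gain in any concave inventory problem for one stock.

\begin{proposition}\label{corridor}
Let $\alpha_n,\beta_n:\R\to\R$ be concave $1$-Lipschitz functions, determined by $Z_n$ and vanishing at $0$. For adapted $x$ with $x_0=0$ put
\[
\Gamma(x)=\E\sum_{n=1}^H\big[\alpha_n(\Delta x_n)+\beta_n(x_n)\big],
\]
and let $\Gamma^*$ be the supremum over those $x$ with $|x_n|\le1$. For $\delta\in(0,1)$ there is an extension, whose cost is at most $\exp(C\log^3(H/\delta))$ times that of $Z$, with an adapted process $x$ such that
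\[
\Gamma(x)\ge\frac{\Gamma^*}{C\log^2(H/\delta)}-\delta .
\]
\end{proposition}

We apply this repeatedly to all stocks at once, with the cross terms of \eqref{J} replaced by a diagonal majorant. The result contains Theorem~\ref{main}(ii).

\begin{theorem}\label{upper}
Let Assumption~\ref{ass} hold and $0<\epsilon\le1$. With at most $\exp(C\log^6(3m/\epsilon))$ calls one can compute on-line a randomized strategy $c\ge0$ with $Q_T\ge0$ and $J(c)\ge v-\epsilon$. Within the same bound one can estimate $v$ within $\epsilon$ with probability at least $2/3$.
\end{theorem}

\section{FBSDE approach}\label{sec:fbsde}
Let $\Psi(y)$ be the maximizer of $\ip{c}{y-\eta c}$ over $c\in[0,\infty)^m$. Then $\Psi(0)=0$ and $\Psi$ is $\kappa/2$-Lipschitz. The fixed horizon problem started at $(t,x,q)$ is strongly concave. Its unique optimizer is $c_r=\Psi(S_r-Y_r)$, where
\begin{equation}\label{fbsde}
Q_r=q-\int_t^r\Psi(S_s-Y_s)\,ds,\qquad
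Y_r=\E\bigg[S_T-2\chi Q_T-\int_r^T(2\phi Q_s+R_s)\,ds\,\bigg|\,\F_r\bigg].
\end{equation}
For $m=1$ this is the FBSDE of \cite{CZ}. Write $u(t,x,q)=Y_t$ for its decoupling field and $v^{\fix}(t,x,q)$ for the value function.

\begin{theorem}\label{mlp}
Let Assumption~\ref{ass} hold and $\delta>0$. For every $(t,x)$, $q\in\R^m$ and $\epsilon\in(0,1]$ there are estimators $\hat u,\hat v$ that use at most $C_\delta\,\epsilon^{-2-\delta}$ calls and satisfy
\[
\|\hat u-u(t,x,q)\|_{L^2}\le\epsilon\,(\sqrt m+|q|),\qquad
\|\hat v-v^{\fix}(t,x,q)\|_{L^2}\le\epsilon\,(\sqrt m+|q|)^2 .
\]
The constant $C_\delta$ depends only on $T,\kappa,\delta$.
\end{theorem}

The optimal feedback rate $\Psi(S(t,x)-u(t,x,q))$ is obtained at the same cost. Theorem~\ref{main}(i) follows from Chebyshev's inequality, with $\epsilon/(8m)$ in place of $\epsilon$.

\section{Stopping at zero inventory vs.\ fixed horizon}\label{sec:lower}
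In the markets below each stock can profitably be sold in only two short periods, one of its own and a closing period common to all stocks. The inventory constraint ties the two sales together, and cross-impact in the closing period ties the stocks together. A hidden sign $s$ passes through $k$ layers of such decisions before it reaches the prices. Each layer weakens its effect on the value only polynomially in $k$, but multiplies the work needed to detect it by a power of $m$.

Let $k$ be a large integer, $p$ the power of two with $k^k\le p<2k^k$, and $m=2kp$. Let $U$ be the normalized Sylvester-Hadamard matrix of order $p$. It is symmetric, $U^2=I$, and its entries are $\pm p^{-1/2}$. Put $f(x)=((-k)\vee x\wedge k)/(2k)$, applied to vectors coordinatewise.

\begin{setting}[Signal and hidden variables]\label{hidden}
Divide $[0,T]$ into $kp+2$ periods of length $h$. The first $kp$ are indexed lexicographically by $(j,i)\in\{1,\dots,k\}\times\{1,\dots,p\}$, and those with a given $j$ form block $j$. The next one is the closing period. A fair coin is revealed at the end of each period $(j,i)$. A uniform label in $\{1,\dots,p\}$ is also revealed at the end of each block. All these draws are independent, and $X_t$ lists those revealed by time $t$. Let $\Omega_j$ be the set of outcomes of the first $j$ blocks.

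Given $s\in\{\pm1\}$, we attach a vector $b^\omega\in\{\pm1\}^p$ to every $\omega\in\Omega_j$, $0\le j\le k$, starting from $b^{\varnothing}=s\one$.
\begin{itemize}
\item For $\omega\in\Omega_{j-1}$, the coins of block $j$ form a binary tree of depth $p$. Independently at each vertex of depth $i-1$, give the two outgoing edges uniform signs conditioned to have product $b_i^\omega$.
\item For $\omega'\in\Omega_j$ extending $\omega$, let $z^{\omega'}\in\{\pm1\}^p$ list the signs along its path in this tree. Draw all the $b_a^{\omega'}$ independently, with means $f((Uz^{\omega'})_a)$.
\end{itemize}
These variables are drawn once, before the market runs. We write $\bb_j=(b^\omega)_{\omega\in\Omega_j}$, and $b^j,z^j$ for the vectors attached to the realized outcome of the first $j$ blocks.
\end{setting}

\begin{setting}[Market]\label{market}
The stocks are indexed by $(j,i,\pm)$. Let $R=0$, $\phi=\chi=0$, and
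\[
\gamma=\frac{1-\kappa^{-1}}2,\qquad\lambda=\frac{\gamma}{64k},\qquad q_j=\lambda^{k+1-j}\frac{h}{100\,m}\quad(1\le j\le k+1).
\]
Stock $(j,i,\pm)$ has initial inventory $q_j$. For $x\in\R^m$ put $d^j_i=x_{j,i,+}-x_{j,i,-}$ and $\sigma^j_i=x_{j,i,+}+x_{j,i,-}$, and define $\eta$ by
\[
\ip{x}{\eta x}=|x|^2-2\gamma\sum_{j=1}^{k-1}\ip{d^j}{U\sigma^{j+1}} .
\]
The price of stock $(j,i,\pm)$ is $\frac14$ in period $(j,i)$, $\frac14+\pi_{j,i,\pm}/h$ in the closing period, and $0$ at all other times, where
\[
\pi_{j,i,\pm}=\gamma q_{j+1}\Big(\mp(U\one)_i-\frac1{4k}\Big)\quad(j<k),\qquad
\pi_{k,i,\pm}=\gamma q_{k+1}\Big(\pm(Ub^k)_i-\frac1{4k}\Big).
\]
\end{setting}

Since $\sum_j(|d^j|^2+|\sigma^j|^2)=2|x|^2$, we have $\|\eta-I\|\le1-\kappa^{-1}$. Moreover $|\pi_{j,i,\pm}|/h\le1/100$, so each price stays in $[0,\frac12]$ and jumps at most four times. Assumption~\ref{ass} therefore holds for large $k$. Let $v$ be the value of this market, and $v'$ its value when the stocks with $j=1$ start with zero inventory.

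\begin{proposition}\label{reveal}
There is an explicit number $v_0$, depending only on $k,T,\kappa$, such that the following holds with probability tending to one as $k\to\infty$. If $s=-1$ then $v-v'\le v_0+m^{-6}$, and if $s=1$ then $v-v'\ge v_0+10\,m^{-6}$.
\end{proposition}

\begin{proposition}\label{conceal}
Suppose that an adaptive randomized algorithm reads at most $n\ge2$ coordinates of $\bb_k$ and answers yes or no. Then
\[
\big|\Pro(\text{yes}\mid s=1)-\Pro(\text{yes}\mid s=-1)\big|\le n\bigg(\frac{(\log_2n)^2}{\sqrt p}\bigg)^k .
\]
\end{proposition}

Together these give Theorem~\ref{main}(iii), see Appendix~\ref{pf:iii}.

\section{Conclusion}\label{sec:concl}
Under Assumption~\ref{ass}, the dimension of the signal does not enter our bounds on the number of simulator calls. The fixed horizon problem costs essentially as much as estimating one expectation. The problem with stopping at zero inventory is quasi-polynomial and, for large portfolios with cross-impact, not polynomial.

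We have not determined the exact quasi-polynomial order. With $L=\log(m/\epsilon)$ and $\epsilon=m^{-6}$, our bounds place $\log N$ between constant multiples of $L^2/\log L$ and $L^6$. The constants in both algorithms are large, and we report no numerical tests. We also do not prove a lower bound for any explicit parametric model of prices.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{scalar}}
\emph{Smoothing.} Let $\xi$ have density $e^{-|x|}/2$. For $\mu>0$ let $f_n^\mu(z)$ be the average of $f_n(z+\mu\xi)$ over $\xi$, and put $\theta_n^\mu=1-(f_n^\mu)'$. Then $\theta_n^\mu(z)\in[0,1]$ is the average of $(1-f_n')(z+\mu\xi)$. The form of the density gives
\begin{equation}\label{loglip}
e^{-|z-z'|/\mu}\theta_n^\mu(z)\le\theta_n^\mu(z')\le e^{|z-z'|/\mu}\theta_n^\mu(z).
\end{equation}
Choose $\Lambda\in[1,C\log H]$ with $(\Lambda+1)e^{-\Lambda}\le1/H$. As $\xi$ is centred, $-\partial_\mu f_n^\mu(z)$ is the average of $\xi\,(1-f_n')(z+\mu\xi)$. Splitting at $|\xi|=\Lambda$ gives $|\partial_\mu f_n^\mu|\le\Lambda\theta_n^\mu+1/H$.

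Let $D^\mu,\bar D^\mu$ solve the recursion with $f^\mu$ in place of $f$. With $\theta=\theta_n^\mu(\bar D_n^\mu)$,
\[
|\partial_\mu D_n^\mu|\le(1-\theta)\,\E_n|\partial_\mu D^\mu_{n+1}|+\theta\Lambda+1/H .
\]
Backward induction gives $|\partial_\mu D_n^\mu|\le\Lambda+(H-n+1)/H$. Writing $\Lambda_1=\Lambda+1$ and $\bar D^0=\bar D$, we obtain
\begin{equation}\label{path}
|\bar D_n^\mu-\bar D_n^{\mu'}|\le\Lambda_1|\mu-\mu'|,\qquad\mu,\mu'\ge0 .
\end{equation}

\emph{One Newton step.} Let $\nu=\delta/(80H\Lambda_1)$. Say that a simulator, again denoted by $Z$, has property $P(\mu)$ if it carries an adapted process $z_n\in[-1,1]$ with
\[
\Pro\big(|z_n-\bar D_n^\mu|>\mu/2\ \big|\ Z_{n-1}\big)\le\nu\qquad\text{for all }n .
\]
Property $P(2)$ holds with $z=0$. Suppose that $P(\mu)$ holds with $\mu>\delta/(2\Lambda_1)$. Put $\theta_n=\theta_n^\mu(z_n)$ and define along each path
\[
\hat D_{H+1}=0,\qquad\hat D_n=f_n^\mu(z_n)+(1-\theta_n)(\hat D_{n+1}-z_n).
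\]
Then $|\hat D_n|\le2H$. The errors $e_n=D_n^\mu-\E_n\hat D_n$ satisfy $e_n=r_n+(1-\theta_n)\E_ne_{n+1}$, where
\[
r_n=\int_{z_n}^{\bar D_n^\mu}\big(\theta_n-\theta_n^\mu(z)\big)\,dz .
\]
Always $|r_n|\le2$. If $|z_n-\bar D_n^\mu|\le\mu/2$, then \eqref{loglip} gives $|r_n|\le(e^{1/2}-\frac32)\mu\theta_n\le0.15\,\mu\theta_n$. Since $\sum_{l>n}\theta_l\prod_{n<i<l}(1-\theta_i)\le1$, it follows that
\[
|\bar D_n^\mu-\E_n\hat D_{n+1}|\le0.15\,\mu+2H\nu\le0.2\,\mu .
\]

Now extend the simulator. At date $n$, draw $M=\lceil800H^2\mu^{-2}\log(2/\nu)\rceil$ independent continuations of $Z$ from $Z_n$. Average $\hat D_{n+1}$ over them, and let $z_n'$ be the projection of the average on $[-1,1]$. By Hoeffding's inequality, $|z_n'-\bar D_n^\mu|\le0.3\,\mu$ with conditional probability at least $1-\nu$. For $\mu'=\mu(1-1/(10\Lambda_1))$, inequality \eqref{path} then gives $|z_n'-\bar D_n^{\mu'}|\le0.4\,\mu\le\mu'/2$. So the extension has property $P(\mu')$.

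After $O(\log^2(H/\delta))$ steps we have $\mu\le\delta/(2\Lambda_1)$, and then
\[
\E|z_n-\bar D_n|\le(\Lambda_1+\tfrac12)\mu+2\nu\le\delta .
\]
Each step multiplies the cost by at most $1+MH\le(H/\delta)^C$.\qed

\subsection{Proof of Proposition \ref{corridor}}
\emph{A problem with two states.} Fix $\ell$ with $0<|\ell|\le1$. For adapted $p_n,r_n\in[0,1]$ define $\xi_0=0$, $\xi_n=(1-\xi_{n-1})p_n+\xi_{n-1}(1-r_n)$ and
\[
W_\ell(p,r)=\E\sum_n\big[(1-\xi_{n-1})\alpha_n(\ell p_n)+\xi_{n-1}\alpha_n(-\ell r_n)+\xi_n\beta_n(\ell)\big].
\]
By concavity, $\Gamma(\ell\xi)\ge W_\ell(p,r)$. Let $W_\ell^*=\sup W_\ell$, and put
\[
g_n^0(w)=\max_{p\in[0,1]}\{\alpha_n(\ell p)+pw\},\qquad g_n^1(w)=\max_{r\in[0,1]}\{\alpha_n(-\ell r)+(1-r)w\}.
\]
For almost every $w$ both maximizers are unique and $(g_n^1-g_n^0)'(w)=1-r-p$. They cannot both be positive, because the concave function $y\mapsto\alpha_n(\ell y)+yw$ vanishes at $0$ and cannot be positive on both sides of it. Hence $g_n^1-g_n^0$ is nondecreasing and $1$-Lipschitz. It equals $\alpha_n(-\ell)$ for $w\le-1$ and $-\alpha_n(\ell)$ for $w\ge1$. So Proposition~\ref{scalar} applies to $f_n(z)=(g_n^1-g_n^0)(\beta_n(\ell)+z)$.

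Put $w_n=\beta_n(\ell)+\bar D_n$. Adding $0=\E\sum_n(\xi_n\bar D_n-\xi_{n-1}D_n)$ to $W_\ell$ gives
\[
W_\ell(p,r)=\E\sum_ng_n^0(w_n)-\E\sum_n\big[(1-\xi_{n-1})\rho_n^0+\xi_{n-1}\rho_n^1\big],
\]
where $\rho_n^0,\rho_n^1\ge0$ are the shortfalls of $p_n,r_n$ in the two maximizations at $w_n$. If $p_n,r_n$ are maximizers at $\beta_n(\ell)+z_n$, both shortfalls are at most $|z_n-\bar D_n|$. Proposition~\ref{scalar} with accuracy $\delta/(2H)$ therefore yields $x=\ell\xi$ with
\begin{equation}\label{twostate}
\Gamma(x)\ge W_\ell^*-\delta/2 .
\end{equation}

\emph{Averaging over $\ell$.} Let $\Lambda=\log(8H/\delta)\ge2$, $\omega=e^{1-\Lambda}/2$ and $\psi(t)=\frac12e^{-\Lambda}(e^{t\wedge\Lambda}-e)^+$. Then $\psi=0$ on $[0,1]$ and $0\le\psi'\le\psi+\omega\le\frac12$.

Let $y$ be adapted with $y_0=0$ and $0\le y_n\le1$, and let $\ell>0$. The process $\xi_n=\psi(y_n/\ell)$ is generated by $p_n=(\Delta\xi_n)^+/(1-\xi_{n-1})$ and $r_n=(\Delta\xi_n)^-/\xi_{n-1}$. Put $A_n=\alpha_n(\Delta y_n)/\Delta y_n$ and $B_n=\beta_n(y_n)/y_n$. Throughout $0/0=0$, and $|A_n|,|B_n|\le1$. We make three observations.
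\begin{itemize}
\item If $\Delta\xi_n>0$, then $\ell p_n\le\Delta y_n$. By concavity, $(1-\xi_{n-1})\alpha_n(\ell p_n)\ge A_n\ell\Delta\xi_n$.
\item If $\Delta\xi_n<0$, then $\ell r_n\le|\Delta y_n|(1+\omega/\xi_{n-1})$. Concavity and the Lipschitz bound give $\alpha_n(-w)\ge-A_nw-2(w-|\Delta y_n|)^+$ for $w\ge0$. Hence $\xi_{n-1}\alpha_n(-\ell r_n)\ge A_n\ell\Delta\xi_n-2\omega$.
\item If $\xi_n>0$, then $y_n>\ell$. Hence $\xi_n\beta_n(\ell)\ge B_n\ell\xi_n$.
\end{itemize}
It follows that $W_\ell^*\ge\ell\,\E\sum_n(A_n\Delta\xi_n+B_n\xi_n)-2H\omega$. For $t\in[0,1]$,
\[
0\le k_0t-\int_{e^{-\Lambda}}^1\psi(t/\ell)\,d\ell\le\frac{e^{-\Lambda}}2,\qquad k_0:=\int_1^\infty\frac{\psi(\tau)}{\tau^2}\,d\tau\ge\frac{\psi(\Lambda)}{\Lambda}\ge\frac1{4\Lambda}.
\]
Integrating against $d\ell/\ell$, we obtain
\[
\int_{e^{-\Lambda}}^1W_\ell^*\,\frac{d\ell}\ell\ge k_0\Gamma(y)-He^{-\Lambda}(1+e\Lambda).
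\]
For $-1\le y\le0$ the same bound holds with $W^*_{-\ell}$.

For a general $y$ with $|y_n|\le1$, the increments of $y^+$ and $-y^-$ have the same sign. Since $\alpha_n$ is subadditive on each half-line, $\Gamma(y)\le\Gamma(y^+)+\Gamma(-y^-)$. At date $0$ draw $\ell=\pm e^{-\Lambda V}$, with a fair sign and $V$ uniform on $[0,1]$. As $\Gamma^*\ge0$, the mean of $W_\ell^*$ is at least
\[
\frac{k_0\Gamma^*}{2\Lambda}-4He^{-\Lambda}\ge\frac{\Gamma^*}{8\Lambda^2}-\frac\delta2 .
\]
Combining this with \eqref{twostate} completes the proof.\qed

\subsection{Proof of Theorem \ref{upper}}
Let $h=T/(H-1)\le1$ and $t_n=nh$. At date $n$ the agent knows $X_{t_0},\dots,X_{t_{n-1}}$ and chooses $Q_n\in[0,1]^m$, with $Q_0=q$. We require $-\Delta Q_n^i\in I_n$, where $I_n=[0,1]$ for $n<H$ and $I_H=\{0\}$. Let $v_h$ be the supremum of
\[
J_h(Q)=\E\bigg[-\sum_{n<H}\Big(\ip{\Delta Q_n}{S_{t_{n-1}}+h^{-1}\eta\Delta Q_n}+h\ip{Q_n}{\phi Q_n+R_{t_{n-1}}}\Big)+\ip{Q_H}{S_T-\chi Q_H}\bigg].
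\]
The supremum does not increase if $Q_n$ may depend on all of $\F_{t_{n-1}}$ or on the draws of an extension. Indeed, conditioning $Q$ on all grid values of $X$ gives an adapted strategy, by the Markov property. It preserves the constraints and, by Jensen's inequality, does not decrease $J_h$.

\begin{lemma}\label{disc}
We have $|v-v_h|\le Cm\sqrt h$. If $J_h(Q)\ge v_h-1$, then the rate $c=-\Delta Q_n/h$ on $[t_{n-1},t_n)$ satisfies $J(c)\ge J_h(Q)-Cm\sqrt h$.
\end{lemma}
\begin{proof}
Write $\|c\|^2=\E\int_0^T|c_t|^2dt$. Under the constraints, all terms of $J$ and $J_h$ other than the impact cost are bounded by $Cm$. So strategies within $1$ of the optimum have $\|c\|^2\le Cm$.

By Assumption~\ref{ass}, rounding time to the previous or the next grid point changes $S$ and $R$ by at most $\sqrt{\kappa mh}$ in the norm $\|\cdot\|$. Also $\E|Q_t-Q_s|^2\le|t-s|\,\|c\|^2$. The Cauchy-Schwarz inequality now gives the second claim, and hence $v\ge v_h-Cm\sqrt h$.

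Conversely, given a nearly optimal $c$, let the discrete inventory at date $n<H$ be the continuous inventory at time $t_{n-1}$. This delays each trade to the next period and omits those of the last period. The impact cost does not increase, by Jensen's inequality. By the estimates above, the other terms change by at most $Cm\sqrt h$.
\end{proof}

Put $L=\log(3m/\epsilon)$ and choose $H\le C(m/\epsilon)^2$ so that the errors in Lemma~\ref{disc} are at most $\epsilon/4$.

\emph{Separating the stocks.} Suppose that a simulator carries a feasible strategy $Q$. If $Q+x$ is also feasible, then
\[
J_h(Q+x)-J_h(Q)=\E\Big[\sum_n\big(\ip{a_n}{\Delta x_n}+\ip{b_n}{x_n}\big)-\Phi(x)\Big].
\]
Here $a_n,b_n$ are known at date $n$, their coordinates are bounded by $C\sqrt m/h$, and $\Phi$ is the quadratic part of the cost. Since $x_0=0$, $\Delta x_H=0$ and $|x_n|^2\le(T/h)\sum_l|\Delta x_l|^2$,
\[
K^{-1}\Phi_0(x)\le\Phi(x)\le\Phi_0(x):=\frac{K_1}h\sum_n|\Delta x_n|^2,\qquad K_1=\kappa(1+T+T^2),\quad K=\kappa K_1 .
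\]
Let $G(x)$ be the above expectation with $\Phi_0$ in place of $\Phi$. Then
\begin{equation}\label{sandwich}
G(x)\le J_h(Q+x)-J_h(Q)\le K\,G(x/K).
\end{equation}
Both $G(x)=\sum_iG_i(x^i)$ and the constraints split over the stocks.

\emph{Removing the constraints.} Fix a stock and drop its index. The constraints read $\Delta x_n\in U_n:=-\Delta Q_n-I_n$ and $x_n\in V_n:=[-Q_n,1-Q_n]$. These intervals contain $0$ and lie in $[-1,1]$. On them, $y\mapsto a_ny-K_1y^2/h$ and $y\mapsto b_ny$ are concave and $P$-Lipschitz, with $P=C\sqrt m/h$. Extend each function to $\R$ by its value at the nearest point of its interval, minus $4HP$ times the distance to that point. After division by $4HP$, the extensions are functions $\alpha_n,\beta_n$ as in Proposition~\ref{corridor}.

Given any adapted $x$, let $\tilde x_0=0$ and let $\tilde x_n$ be the projection of $x_n$ on $V_n\cap(\tilde x_{n-1}+U_n)$. This set is nonempty, because not trading is always feasible. The distance to a nonempty intersection of two intervals is the larger of the two distances. Induction therefore gives
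\[
|\tilde x_n-x_n|\le\varrho:=\sum_l\big[\dist(\Delta x_l,U_l)+\dist(x_l,V_l)\big].
\]
Passing from the projections of $\Delta x_n$ on $U_n$ and of $x_n$ on $V_n$ to $\Delta\tilde x_n$ and $\tilde x_n$ loses at most $P(3H+1)\varrho\le4HP\varrho$ in total. Thus $\tilde x$ is feasible and $G_i(\tilde x)\ge4HP\,\Gamma(x)$.

\emph{Iteration.} Apply Proposition~\ref{corridor} to every stock, with independent draws and with $\delta=e^{-C_2L}$. Project the results as above and add them to $Q$. By \eqref{sandwich}, the new feasible strategy $Q'$ satisfies
\[
v_h-J_h(Q')\le\Big(1-\frac1{C\log^2(H/\delta)}\Big)\big(v_h-J_h(Q)\big)+4mHP\delta .
\]
Start from $Q\equiv q$, whose gap is at most $Cm$. If the constant $C_2$ is large enough, the gap is at most $\epsilon/4$ after $O(L^3)$ iterations. Each iteration multiplies the cost by at most $m\exp(CL^3)$. One run of the final simulator thus takes at most $\exp(CL^6)$ calls, and Lemma~\ref{disc} gives $J(c)\ge v-\epsilon$.

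Finally, $|J_h(Q)-v|\le\epsilon/2$ and the reward of one run is bounded by $Cm/h$. Averaging $C(m/\epsilon)^C$ independent runs gives the estimate of $v$.\qed

\subsection{Proof of Theorem \ref{mlp}}
\emph{A priori bounds.} Put $w=\sqrt m+|q|$. Comparison with $c=0$ shows that the optimal rate has $L^2(dt\otimes d\Pro)$-norm at most $Cw$. Adding the first order inequalities for two initial inventories $q,q'$ shows that the two optimal rates differ by at most $C|q-q'|$ in this norm. By \eqref{fbsde},
\[
|u(t,x,q)|\le Cw,\qquad|u(t,x,q)-u(t,x,q')|\le C|q-q'| .
\]
Likewise $|v^{\fix}|\le Cw^2$, and $v^{\fix}$ is $C(\sqrt m+r)$-Lipschitz in $q$ on the ball of radius $r$. Uniqueness and the Markov property give $Y_r=u(r,X_r,Q_r)$. By Gronwall's lemma, $Q_r,Y_r,c_r$ then stay in a ball of radius $C_0w$ about the origin. Let $\Pi$ be the projection on this ball.

\emph{Multilevel averages.} Fix an integer $M\ge64$ and put $\rho=2/\sqrt M$. Let $F$ be a random vector with approximations $F^l$, $l\ge0$, and set $F^{-1}=0$. Define
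\[
\ML_n(F^\cdot)=\sum_{l=0}^nM^{l-n}\sum_{i=1}^{M^{n-l}}(F^l-F^{l-1})^{(l,i)},
\]
where the copies are independent conditionally on a $\sigma$-field $\mathcal G$. Suppose that $\|F\|_{L^2}\le A$ and $\|F^l-F\|_{L^2}\le A\rho^l$. Adding the bias and the standard deviations gives
\begin{equation}\label{ml}
\|\ML_n(F^\cdot)-\E[F|\mathcal G]\|_{L^2}\le A\rho^n+\sum_{l=0}^n(\rho/2)^{n-l}\,2A\rho^{l-1}\le5A\rho^{n-1}.
\end{equation}
If $F^l$ costs at most $B(2M)^l$ calls, then $\ML_n$ costs at most $4B(2M)^n$.

\emph{Induction over time.} Call a time $b$ \emph{good} if there are $A_b,B_b$, depending only on $T,\kappa,M$, with the following property. For all $x,q,n$, there are estimators $\hat u^n(x,q)$ of $u(b,x,q)$ and $\hat v^n(x,q)$ of $v^{\fix}(b,x,q)$, with $L^2$-errors at most $A_b\rho^nw$ and $A_b\rho^nw^2$ and with cost at most $B_b(2M)^n$. The time $T$ is good. We find $h=h(T,\kappa,M)>0$ such that $a$ is good whenever $b$ is good and $b-h\le a<b$.

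Start \eqref{fbsde} at $(a,x,q)$. We define randomized functionals $Q_t^n,Y_t^n$ of the path of $X$ on $[a,t]$, for $t\in[a,b]$. Set $Q_t^0=q$ and
\begin{align*}
Y_t^n&=\ML_n\Big(\hat u^l(X_b,\Pi Q_b^l)-(b-t)(2\phi Q_r^l+R_r)\Big),\\
Q_t^{n+1}&=q-(t-a)\,\ML_n\big(\Psi(S_r-Y_r^l)\big).
\end{align*}
In both lines $\mathcal G$ is generated by the path up to $t$. In the first line, each copy uses a fresh continuation of $X$ after $t$ and a uniform $r\in[t,b]$. In the second, each copy uses the given path and a uniform $r\in[a,t]$. Levels $l$ and $l-1$ of one copy share this path and this $r$. Every recursive evaluation uses fresh draws.

All times and branching points in this construction are independent of the values of $X$. They can be drawn first, and $X$ can then be sampled forward along the resulting finite tree. So only the permitted calls are used.

We claim that, uniformly in $t$,
\[
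\|Q_t^n-Q_t\|_{L^2}\le A_Q\rho^nw,\qquad\|Y_t^n-Y_t\|_{L^2}\le A_Y\rho^nw .
\]
A resampled path has the law of $X$, and
\[
Y_t=\E\bigg[u(b,X_b,Q_b)-\int_t^b(2\phi Q_r+R_r)\,dr\,\bigg|\,\F_t\bigg].
\]
By \eqref{ml} and the a priori bounds, there is $C_1=C_1(T,\kappa)\ge C_0+1$ such that the following two implications hold.
\begin{itemize}
\item The claim for $Q^0,\dots,Q^n$ implies the claim for $Y^n$, with $A_Y=5\rho^{-1}C_1(1+A_b+A_Q)$.
\item The claim for $Y^0,\dots,Y^n$ implies $\|Q_t^{n+1}-Q_t\|_{L^2}\le10hC_1A_Y\rho^{n-1}w$.
\end{itemize}
Take $A_Q=C_1+1+A_b$ and $h=\rho^3/(100C_1^2)$. The claim holds for $Q^0$, and
\[
10hC_1A_Y\rho^{-2}=\tfrac12(1+A_b+A_Q)\le A_Q .
\]
The claim follows by induction. Note that $h$ does not depend on $A_b$.

For the cost, let $B_Q=B_b+3$. If $Q^l$ costs at most $B_Q(2M)^l$ for $l\le n$, then $Y^l$ costs at most $12B_Q(2M)^l$ for $l\le n$. Hence $Q^{n+1}$ costs at most $56B_Q(2M)^n\le B_Q(2M)^{n+1}$.

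At time $a$, estimate $u$ by $Y_a^n$. Estimate $v^{\fix}$ by
\[
\ML_n\Big(\hat v^l(X_b,\Pi Q_b^l)+(b-a)\big[\ip{c_r^l}{S_r-\eta c_r^l}-\ip{\Pi Q_r^l}{\phi\Pi Q_r^l+R_r}\big]\Big),
\]
where $c_r^l=\Pi\Psi(S_r-Y_r^l)$ and each copy uses a fresh path and a uniform $r\in[a,b]$. The running reward and $v^{\fix}(b,X_b,\cdot)$ are $Cw$-Lipschitz on the range of $\Pi$. The dynamic programming principle and \eqref{ml} therefore show that $a$ is good.

After $\lceil T/h\rceil$ steps every time is good, with uniform constants. Accuracy $\epsilon$ then costs at most $C_M\epsilon^{-\vartheta}$ calls, where $\vartheta=\log(2M)/\log(\sqrt M/2)$. This exponent tends to $2$ as $M\to\infty$.\qed

\subsection{Proof of Proposition \ref{reveal}}
In this proof $\E$ averages over the signal, with the hidden variables fixed. Let $\F_{j,i}$ be the information during period $(j,i)$. Put $\bar z_i^j=\E[z_i^j|\F_{j,i}]$, the mean of the signs of the two edges leaving the current vertex, and $\bar z^0=0$. Then
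\begin{equation}\label{zbar}
\bar z_i^j\in\{-1,0,1\},\qquad|\bar z_i^j|=\tfrac12(1+b_i^{j-1}).
\end{equation}
Call period $(j,i)$ \emph{regular} if
\begin{equation}\label{regular}
\Big|\E[(Ub^j)_i|\F_{j,i}]-\frac{\bar z_i^j}{2k}\Big|\le\frac1{8k}\qquad\text{and}\qquad|(U\bar z^{j-1})_i|\le k .
\end{equation}

\emph{Irregular periods are rare.} Fix the history up to period $(j,i)$ and let the hidden variables be random. For $j\ge2$ and given $\bb_{j-2}$, the coordinates of $\bar z^{j-1}$ are independent, symmetric and bounded by $1$. So the second condition in \eqref{regular} fails with probability at most $2e^{-k^2/2}$. For the first, use $U^2=I$ to write
\[
Ub^j-\frac{z^j}{2k}=U\big(b^j-f(Uz^j)\big)+U\Big(f(Uz^j)-\frac{Uz^j}{2k}\Big).
\]
The conditional expectation is a uniform average over at least $p$ outcomes in $\Omega_j$. Given the edge signs, the coordinates of $b^\omega-f(Uz^\omega)$ for these outcomes are independent and centred. By Hoeffding's inequality, the first term contributes more than $1/(16k)$ with probability at most $2\exp(-p/(512k^2))$.

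Each $z^\omega$ is uniform on $\{\pm1\}^p$. A coordinate of $Uz^\omega$ is bounded by $\sqrt p$ and exceeds $k$ in modulus with probability at most $2e^{-k^2/2}$. The $i$th coordinate of the second term thus has mean modulus at most $pe^{-k^2/2}/k$. By Markov's inequality it contributes more than $1/(16k)$ with probability at most $16pe^{-k^2/2}$.

Since $\log m=O(k\log k)$, one more use of Markov's inequality shows that
\begin{equation}\label{rare}
\E\,\#\{\text{irregular periods}\}\le m^{-7}
\end{equation}
with probability tending to one. Fix hidden variables for which \eqref{rare} holds.

\emph{A nearly optimal strategy.} Let $\hat x_{j,i,\pm}=q_j$ if $\bar z_i^j=\pm1$, and $\hat x_{j,i,\pm}=0$ otherwise. Let $\hat c$ sell $q_j-\hat x_{j,i,\pm}$ in period $(j,i)$ and $\hat x_{j,i,\pm}$ in the closing period, at constant rates. Stocks with the same $j$ have no cross-impact, so
\[
J(\hat c)=\tfrac14\ip{\one}{q}+h^{-1}\E F(\hat x),\qquad F(x)=\ip{\pi}{x}-\ip{x}{\eta x}-|q-x|^2 .
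\]
By \eqref{zbar}, at $\hat x$ we have $d^j=q_j\bar z^j$ and $\sigma^{j+1}=q_{j+1}(\one+b^j)/2$. Hence
\[
\partial_{j,i,\pm}F(\hat x)=\gamma q_{j+1}\Big(\pm(Ub^j)_i-\frac1{4k}+2\lambda^2(U\bar z^{j-1})_i\Big)+2q_j-4\hat x_{j,i,\pm}.
\]
In a regular period, the conditional mean of $\pm(Ub^j)_i-1/(4k)$ is at least $1/(8k)$ if $\bar z_i^j=\pm1$, and at most $-1/(8k)$ otherwise. The remaining terms have modulus at most
\[
\gamma q_{j+1}(2\lambda^2k+2\lambda/\gamma)\le\gamma q_{j+1}/(16k).
\]
So in a regular period
\begin{equation}\label{foc}
(x-\hat x_{j,i,\pm})\,\E[\partial_{j,i,\pm}F(\hat x)|\F_{j,i}]\le0\qquad\text{for all }x\in[0,q_j].
\end{equation}

Let $c$ be any feasible strategy and put $G_t=S_t-2\eta\hat c_t$. By concavity,
\[
J(c)-J(\hat c)\le\E\int_0^T\ip{G_t}{c_t-\hat c_t}\,dt .
\]
We have $|2\eta\hat c_t|\le1/25$. For a given stock, $G$ is therefore at most $1/25$ outside its two periods. In its own period and in the closing period it takes constant values $G',G''\in[\frac15,\frac12]$, with $G''-G'=\partial_{j,i,\pm}F(\hat x)/h$.

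Let $q_j-x$ be the amount of this stock that $c$ sells in period $(j,i)$. It is $\F_{j,i}$-measurable, as no information arrives during the period. By the inventory constraint, at most $x$ is sold at all other times. The contribution of the stock to the integral is thus at most $(x-\hat x_{j,i,\pm})(G''-G')$. From \eqref{foc} and \eqref{rare} we conclude that
\[
0\le v-J(\hat c)\le2m^{-7}\le m^{-6}.
\]
Let $\hat c'$ be $\hat c$ without the stocks with $j=1$. The same argument, with the term containing $\bar z^1$ deleted, gives $0\le v'-J(\hat c')\le m^{-6}$.

\emph{The difference of the values.} With $v_0=pq_1/2-2pq_1^2/h$,
\[
J(\hat c)-J(\hat c')=v_0+\frac{\gamma q_1q_2}h\sum_{i=1}^p\E\Big[\bar z_i^1(Ub^1)_i-\frac{|\bar z_i^1|}{4k}\Big].
\]
If $s=-1$, then $\bar z^1=0$ and the sum vanishes. If $s=1$, then $|\bar z_i^1|=1$. By \eqref{regular}, \eqref{rare} and $|(Ub^1)_i|\le\sqrt p$, the sum is then at least $p/(16k)$. For large $k$ we have $\lambda^{2k}\ge p^{-3}$ and $h\ge T/m$, so
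\[
\frac{\gamma q_1q_2}{h}\cdot\frac p{16k}\ge\frac{\gamma T}{16\cdot10^4\,kp^2m^3}\ge\frac{\gamma T}{16\cdot10^4\,m^5}\ge11\,m^{-6}.
\]
This proves both assertions.\qed

\subsection{Proof of Proposition \ref{conceal}}
A \emph{subcube} $K$ at level $j$ is a condition fixing the values of $|K|$ coordinates of $\bb_j$. The construction in Setting~\ref{hidden} can be started from any value of $\bb_j$, so the law of the answer given $\bb_j$ is defined everywhere. A \emph{representation} at level $j$ is a finite family of weights $w_\iota\ge0$, subcubes $K_\iota$ with $|K_\iota|\le n$, and answers $o_\iota$, such that
\[
\Pro(\text{answer}=o\mid\bb_j)=\sum_{\iota:\,o_\iota=o}w_\iota1_{K_\iota}(\bb_j)\qquad\text{for both answers $o$ and all }\bb_j .
\]
Its \emph{degree} is $\max_{\bb_j}\sum_\iota w_\iota1_{K_\iota}(\bb_j)|K_\iota|$. The algorithm is a mixture of decision trees, whose leaves give a representation at level $k$ of degree at most $n$. Put $u=\log_2n$. We show that a representation of degree $D$ at level $j$ gives one of degree at most $Du^2/\sqrt p$ at level $j-1$.

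Let $K$ prescribe values $y_e$ for coordinates $e=(\omega,a)$ of $\bb_j$. Given the edge signs in block $j$, its probability is
\[
\prod_{e}g_e,\qquad g_e=\tfrac12\big(1+y_ef((Uz^\omega)_a)\big)\in[\tfrac14,\tfrac34].
\]
Each $e$ determines a path in one of the binary trees of block $j$. At each vertex where these paths use both outgoing edges, call \emph{light} the edge used by fewer coordinates $e$, breaking ties arbitrarily. The number of coordinates following a path at least halves at each light edge. So every path has at most $u$ light edges. There are at most $|K|$ light edges in total.

No two used edges that are not light leave the same vertex. Their signs are therefore independent and uniform, whatever $\bb_{j-1}$ is. Condition on these signs. The sign of a light edge is the sign of its sibling times one coordinate of $\bb_{j-1}$. Each $g_e$ thus becomes a function of at most $u$ coordinates of $\bb_{j-1}$. Since $f$ is $1/(2k)$-Lipschitz and the entries of $U$ are $\pm p^{-1/2}$, the oscillation of this function is at most $u/(2k\sqrt p)$. Hence
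\[
g_e=\min g_e+r_e,\qquad0\le r_e\le\frac u{\sqrt p}\,g_e .
\]
The remainder $r_e$ is a nonnegative combination of indicators of subcubes fixing those coordinates.

Expand $\prod_eg_e$ and average over the conditioned signs. This gives
\[
\Pro(K\mid\bb_{j-1})=\sum_{K'}w_{K'}1_{K'}(\bb_{j-1}),\qquad w_{K'}\ge0 .
\]
Each $K'$ fixes at most one coordinate per light edge, so $|K'|\le|K|\le n$. Also $|K'|$ is at most $u$ times the number of remainders chosen in its term of the expansion. Since
\[
\sum_er_e\prod_{e'\ne e}g_{e'}\le\frac{|K|\,u}{\sqrt p}\prod_eg_e ,
\]
we obtain
\[
\sum_{K'}w_{K'}1_{K'}(\bb_{j-1})\,|K'|\le\frac{u^2}{\sqrt p}\,|K|\,\Pro(K\mid\bb_{j-1}).
\]
Apply this to every $K_\iota$, multiply by $w_\iota$ and keep the answer $o_\iota$. As $(\bb_j)$ is a Markov chain, the result is a representation at level $j-1$. Its degree is at most $Du^2/\sqrt p$.

After $k$ steps we reach a representation at level $0$ of degree at most $D_0=n(u^2/\sqrt p)^k$. The terms with $|K_\iota|=0$ do not depend on $s$. The others have total weight at most $D_0$ at every point. The proposition follows.\qed

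\subsection{Proof of Theorem \ref{main}(iii)}\label{pf:iii}
First let $m=2kp$, and suppose that an algorithm achieves accuracy $m^{-6}$ with $N$ calls. Run it a fixed number of times on each of the two markets of Proposition~\ref{reveal} and take medians. This gives $v-v'$ within $2m^{-6}$ with probability at least $0.95$. For large $k$, comparing the result with $v_0+5m^{-6}$ identifies $s$ with probability at least $0.9$.

The law of $X$ does not depend on the hidden variables, and a price call depends on at most one vector $b^\omega$ with $\omega\in\Omega_k$. So the test reads at most $CNp$ coordinates of $\bb_k$. If $CNp\le p^{k/3}$, we may apply Proposition~\ref{conceal} with $n=\lfloor p^{k/3}\rfloor$, for which $\log_2n\le k^3$. It gives
\[
0.8\le p^{k/3}\,k^{6k}\,p^{-k/2}\le p^{6-k/6},
\]
which is false for large $k$. Hence $N\ge p^{k/3-1}/C$.

For general $m$, take the largest $k$ with $2kp\le m$, and add stocks with zero inventory, zero price and no cross-impact. The accuracy $m^{-6}$ is at least as demanding as $(2kp)^{-6}$. Moreover $\log p=(1+o(1))\log m$ and $k=(1+o(1))\log m/\log\log m$. The stated bound follows for large $m$.\qed

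\end{document}
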